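# On Deterministic Competitiveness of Dynamic Replication with Arbitrary Transfer Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic replication, copies of a data object are created and deleted at $n\ge2$ servers to serve online requests at minimum storage and transfer cost. With a single transfer price, a competitive ratio of 3 is known to be achievable. We ask what is achievable when the price depends on who sends and who receives. We prove that over all systems with arbitrary, possibly asymmetric prices, the optimal deterministic ratio is exactly $2n-2$. The upper bound extends to multicast, to copies built from several sources, and to quorum requests. The lower bound needs only prices that add a sender's fee to a receiver's fee. Either fee alone does much less harm. Receiver fees still permit ratio 3. With positive sender fees, the optimal deterministic ratio is $\Theta(\sqrt n)$ in terms of $n$, and $\sqrt{2\gamma}+O(\gamma^{1/4})$ in terms of the max/min storage cost ratio $\gamma$. The upper bounds need no additive constant if the object starts at the server with the cheapest storage.

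## 1 Introduction

A copy of a data object costs money for as long as it is stored, and it saves a transfer whenever it is read locally. If all transfers cost the same, the location of a copy is irrelevant to readers elsewhere. Each server then faces a rent-or-buy decision [7], and the servers interact only because the last copy must not be deleted.

Cloud providers do not charge a single price. Liu et al. [9] report network prices that differ by a factor of up to 15 within one cloud and 19 across clouds. A copy may then be worth holding at a server that never reads it, because it is a cheap source for other copies. In this paper, we determine how much this interaction costs a deterministic online algorithm, and how the answer depends on which end of a transfer sets the price.

**Related work.** Our starting point is the work of Zuo, Tang, Lee and Cai [15] on distinct storage cost rates and a single transfer price. They refuted the claimed 2-competitiveness of an algorithm of Wang et al. [12] and gave a $\max\{2,\min\{\gamma,3\}\}$-competitive algorithm. They also showed that, without an additive constant, ratio 2 is impossible on two servers with $\gamma>4$ if the object starts at the expensive one. Zuo et al. studied randomization [13] and predictions [14] as well.

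For non-uniform prices and identical storage cost rates, Bar-Yehuda et al. [3] obtained a ratio logarithmic in the normalized network diameter, and Kantor and Kutten [6] settled directed lines. The ratios of Mansouri et al. [10] depend on the spread of the prices. Liu et al. [9] proved ratio 2 for a permanent base with one cache, and evaluated a policy for more regions experimentally.

The closest result in form is due to Albers and Quedenfeld [1], who proved that the optimal deterministic ratio for switching $m$ distinct machines on and off is $2m$. There, the price of starting a machine does not depend on which machines are running. That dependence is the main difficulty in our problem. General results on task systems [4] do not give a linear bound, since our problem has $2^n-1$ states and asymmetric costs.

We make the following contributions, all for deterministic algorithms.

1. We observe that ratio 3 survives if the receiver sets the price, but that the algorithms of [15] can lose a factor of $n-2$ if the sender does (Section 3).
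2. We give a $(2n-2)$-competitive algorithm for arbitrary prices, and extend it to more general operations and requests (Section 5). A matching lower bound follows by embedding an instance in the style of [1, 11], with exponentially spread prices and rates (Section 4).
3. For positive sender prices with max/min ratio $\rho$, we show that the optimal ratio is $\Theta(\min\{\rho,\sqrt\gamma,\sqrt n\})$. If $n\ge\gamma+1$, it is $R+O(\sqrt R)$, where $R>0$ solves $R/\rho+R^2/(2\gamma)=1$ (Sections 4 and 6).

## 2 Problem Definition

There are $n\ge2$ servers $s_1,\dots,s_n$ with storage cost rates $0<\mu(s_1)\le\dots\le\mu(s_n)$. Let $\gamma=\mu(s_n)/\mu(s_1)$. A server with a copy is called a *holder*. A holder $u$ pays $\mu(u)$ per time unit and can create a copy at a server $v$ for a price $\lambda(u,v)\ge0$. Deletion is free, but there must always be a holder.

Requests $r_1,\dots,r_m$ arrive online at times $0\le t_1<\dots<t_m$. Request $r_j$ needs a copy at server $s[r_j]$ at time $t_j$. As in [15], transfers take no time, so a server can receive, forward and delete a copy at one instant. Operations at the same instant are executed in sequence, and a *moment* is a point in the execution of a strategy. A strategy performs finitely many operations in bounded time.

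Costs are counted over $[0,t_m]$. We write ALG for the online cost and OPT for the optimal offline cost. An algorithm is *$c$-competitive* if $\mathrm{ALG}-c\cdot\mathrm{OPT}$ is bounded above by a constant independent of the requests. It is *strictly* $c$-competitive if this constant can be taken to be 0. The *optimal ratio* of a class of systems is the supremum, over the class, of the best deterministic ratio for each system.

Following [12], we assume that $s_1$ is the only initial holder. Our upper bounds are then strict, and our lower bounds allow an additive constant. If the object starts elsewhere, the algorithm first moves it to $s_1$, which affects only the additive constant.

We distinguish three special kinds of prices.

| Kind | Price $\lambda(u,v)$ |
|---|---|
| Receiver prices | $\lambda_{\rm in}(v)$ |
| Sender prices | $\lambda_{\rm out}(u)>0$ |
| Two-sided prices | $\lambda_{\rm out}(u)+\lambda_{\rm in}(v)$, with both fees nonnegative |

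For sender prices, $\rho$ denotes the ratio of the largest price to the smallest. For $N\ge1$, let $R(\rho,N)$ be the positive root of
$$\frac R\rho+\frac{R^2}{2N}=1. \tag{1}$$
It lies between $\frac12\min\{\rho,\sqrt{2N}\}$ and $\min\{\rho,\sqrt{2N}\}$, and it tends to $\sqrt{2N}$ as $\rho\to\infty$.

## 3 Revisiting Zuo et al.'s Algorithms

Besides their main algorithm, Zuo et al. [15] describe a simple benchmark, which carries over to receiver prices. It keeps a permanent copy at $s_1$ and keeps a copy at any other server $v$ for $\lambda_{\rm in}(v)/\mu(v)$ time units after each request there.

Suppose that $v\ne s_1$ receives requests separated by gaps $\ell_1,\ell_2,\dots$. On storage at $v$ and transfers into $v$, every strategy spends at least $\lambda_{\rm in}(v)+\sum_i\min\{\lambda_{\rm in}(v),\mu(v)\ell_i\}$. The benchmark spends at most twice this amount. Its permanent copy costs at most OPT, so it is strictly 3-competitive.

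Sender prices behave differently. Let $s_n$ charge 1 and all other servers charge $\rho$, and issue requests at $s_2,\dots,s_{n-1}$ within a negligible time. Both algorithms of [15] create copies only at $s_1$ and at requesting servers, so they pay at least $(n-2)\rho$. Relaying through $s_n$ costs $\rho+n-2$. The ratio tends to $n-2$ as $\rho\to\infty$, however the storage periods are tuned.

## 4 Lower Bounds on Competitiveness

### 4.1 Two-Sided Prices

We let $s_2,\dots,s_n$ act as machines on widely separated cost scales, any one of which can serve a request. This use of scales comes from Meyerson [11] and from Albers and Quedenfeld [1]. We give a direct proof for our model.

**Theorem 1.** *For every $n\ge2$ and $\eta>0$, there is a system of $n$ servers with two-sided prices on which no deterministic algorithm is $(2n-2-\eta)$-competitive.*

*Proof.* Let $K$ be large. Put $\mu(s_i)=K^{i-1}$ and $p_i=K^{n-i}$. Let $\lambda_{\rm out}(s_1)=1$ and $\lambda_{\rm in}(s_1)=0$. For $i\ge2$, let $\lambda_{\rm out}(s_i)=0$ and $\lambda_{\rm in}(s_i)=p_i-1$. Thus, for $i\ge2$, a transfer from $s_1$ to $s_i$ costs $p_i$, and one from $s_i$ to $s_n$ is free.

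Call the algorithm *cold* if $s_1$ is its only holder. Let $\delta=K^{-n}$, and let $T$ be a large multiple of $\delta$. The adversary issues requests at $s_n$ at times $0$ and $T$. It also issues one at each time $j\delta\in(0,T)$ at which the algorithm is cold before acting.

Consider consecutive requests at times $t$ and $t+\ell$. Let $k\ge2$ be the least index such that $s_k$ is a holder at some moment of $[t,t+\ell)$, and put $f=p_k+\mu(s_k)\ell$.

The algorithm pays a sender's fee of 1 at time $t$, and a receiver's fee of $p_k-1$ during $[t,t+\ell)$. Now take any of the first $\ell/\delta-1$ open steps of length $\delta$ after $t$. The algorithm is not cold at the end of this step. If it is never cold during the step, it pays at least $\mu(s_k)\delta$ for storage. Otherwise, it pays another sender's fee of $1\ge\mu(s_k)\delta$ during the step. Since $\mu(s_k)\delta\le1/K\le f/K$, its cost in $[t,t+\ell)$ is at least
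$$p_k+\mu(s_k)(\ell-\delta)\ge(1-1/K)f.$$

For $i=2,\dots,n$, consider the offline strategy that always keeps $s_1$ and serves every request from $s_i$. In each gap it either keeps the copy at $s_i$ or recreates it, paying $\ell+\min\{p_i,\mu(s_i)\ell\}$. We have $\ell\le f/K$, and the minimum is at most

- $f/2$ if $i=k$;
- $\mu(s_i)\ell\le f/K$ if $i<k$;
- $p_i\le f/K$ if $i>k$.

Averaging over these $n-1$ strategies and summing over the gaps gives
$$\mathrm{OPT}\le K^n+\frac{1/2+2n/K}{n-1}\sum f,\qquad \mathrm{ALG}\ge(1-1/K)\sum f.$$
Since $\sum f\ge T$ is unbounded, the ratio is at least $(n-1)(1-1/K)/(1/2+2n/K)$. This tends to $2n-2$ as $K\to\infty$. ∎

### 4.2 Sender Prices

Here the offline strategy visits a cheap sender occasionally and prefetches a batch of copies. Its batch size is chosen as in the classical economic order quantity [5].

**Theorem 2.** *Let $n\ge2$, $\gamma\ge1$, $\rho\ge1$ and $N=\min\{\gamma,n-1\}$. There is a system with sender prices and these parameters on which every deterministic algorithm has ratio at least $R(\rho,N)-2$.*

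*Proof.* The *ordinary* servers $s_1,\dots,s_{n-1}$ have rate 1 and price $\rho$. Server $s_n$ has rate $\gamma$ and price 1. Call the algorithm *exposed* if it has no copy at $s_n$ and also lacks a copy at some ordinary server. When not exposed, it pays at least $N$ per time unit.

Fix $\delta<\rho/N$ and a large multiple $T$ of $\delta$. At each time $j\delta\in(0,T)$ at which the algorithm is exposed before acting, issue a request at an ordinary server without a copy. Let $g$ be the number of these requests. End with a request at $s_1$ at time $T$.

Each of the $g$ requests costs the algorithm at least $\rho$ at its arrival time. Suppose that no request is issued at time $j\delta\in(0,T)$. During $((j-1)\delta,j\delta)$, the algorithm then either was never exposed or made a transfer from an ordinary server. Both cases cost at least $N\delta$. Hence
$$\mathrm{ALG}\ge(\rho-N\delta)g+NT-N\delta.$$

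Offline, cut the sequence into batches of $b$ consecutive requests with a uniformly random offset. The first and last batches may be shorter. At the first request of a batch, send the object to $s_n$, forward it to all servers requested in the batch, and delete the other copies. Delete each copy after its last use in the batch, except that the copy used last is kept until the next batch.

Just before a request in position $p\ge2$ of its batch, there are at most $b-p+1$ copies. Just before position 1 there is one copy. The expected number of copies between requests is therefore at most $(b+1)/2$, and
$$\mathrm{OPT}\le(\rho/b+1)g+\tfrac{b+1}2\,T+\rho+1.$$

Letting $T\to\infty$ and then $\delta\to0$ shows that the ratio is at least
$$\min\Big\{\frac1{1/b+1/\rho},\ \frac{2N}{b+1}\Big\}.$$
Take $R=R(\rho,N)$ and $b=\lceil2N/R\rceil$. By (1), the first term is at least $R$. The second is at least $R/(1+R/N)\ge R-R^2/N\ge R-2$. ∎

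## 5 Our Online Algorithm and Analysis for Arbitrary Prices

An online algorithm cannot tell which servers will be useful sources, so we give them all the same income. Spending equally on all options is familiar from greedy covering algorithms [8]. The obstacle here is that opportunities expire. The offline strategy may create a copy cheaply from a source that it then deletes. By the time our algorithm can afford the same transfer, its own copy of that source may be gone too.

We address this by keeping the money for transfers separate from the money for storage. The analysis then shows that each missed copy can be rebuilt from copies that are cheaper to store.

### 5.1 Proposed Online Algorithm

For a nonempty set $X$ of servers, let $d(X,u)$ be the least cost of creating a copy at $u$ starting from holders $X$. This is a shortest-path distance, and
$$d(X',u)\le d(X,u)\quad\text{whenever }X\subseteq X'. \tag{2}$$
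To *fetch* $u$ is to carry out a cheapest such sequence of transfers and discard the intermediate copies that it creates. We regard a fetch as one operation.

Let $\nu(u)=\mu(u)-\mu(s_1)$ be the *reduced rate* of $u$. The algorithm keeps a permanent copy at $s_1$. It maintains a *clock* $\varphi$ and, for each $u\ne s_1$, a transfer account $A_u$ and a storage account $B_u$. All start at 0. Below, $X$ denotes the current set of holders.

**Algorithm 1.**

1. When $r_j$ arrives, repeat the following until $s[r_j]\in X$.
   - If some $u\notin X$ has $A_u\ge d(X,u)$, subtract $d(X,u)$ from $A_u$ and fetch $u$.
   - Otherwise, raise $\varphi$ and all accounts $A_u,B_u$ continuously at equal speed, until such a server exists. This takes no real time.
2. Between requests, the account $B_u$ of each holder $u\ne s_1$ decreases at rate $\nu(u)$. The copy at $u$ is deleted when $B_u=0$.

Each fetch adds a holder, so a request causes at most $n-1$ fetches.

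**Theorem 3.** *For $n\ge2$, arbitrary storage cost rates, arbitrary nonnegative prices and initial holder $s_1$, Algorithm 1 is strictly $(2n-2)$-competitive.*

### 5.2 Preliminaries: Allocation of Online Cost

Let $\varphi_j$ be the value of the clock when $r_j$ is served.

**Proposition 1.** $\mathrm{ALG}\le2(n-1)\varphi_m+n\,\mu(s_1)t_m$.

*Proof.* Each of the $2(n-1)$ accounts receives $\varphi_m$ in total. The accounts pay for all transfers and for storage at the reduced rates. What remains is at most $\mu(s_1)$ per server per time unit. ∎

Fix an optimal offline strategy. For a moment $p$ of this strategy at time $t$, let $F(p)$ be its cost up to $p$ minus $\mu(s_1)t$. Since the strategy always has a holder, $F$ is nonnegative and nondecreasing. Let $p_j$ be the moment at which it serves $r_j$.

### 5.3 Competitive Analysis by Induction

**Proposition 2.** *For every $j$, we have $\varphi_j\le F(p_j)$.*

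*Proof.* Assume the claim for all requests before $r_j$, and write $F^*=F(p_j)$. We consider both strategies only up to their service of $r_j$. We will show that once the clock exceeds $F^*$, the algorithm has every copy that the offline strategy has at $p_j$.

**Step 1: Relevant servers.** For $i\ge2$, let $a_i$ be the last offline moment, up to $p_j$, at which all holders have index less than $i$. It exists because $s_1$ is the only initial holder. Let $\tau_i$ be the time of $a_i$, and let $X_i$ be the set of offline holders at $a_i$.

Call $s_i$ *relevant* if it is an offline holder at some moment in $(a_i,p_j]$, and let $b_i$ be the first such moment. Every offline holder at $p_j$ other than $s_1$ is relevant.

Suppose that $s_i$ is relevant and $s_k\in X_i\setminus\{s_1\}$, so that $k<i$. Throughout $[a_i,p_j]$, some offline holder has index at least $k$. Hence $a_k$ precedes $a_i$. Since $s_k$ is a holder at $a_i$, it is relevant, and $b_k$ is no later than $a_i$.

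Let $G(p)$ be the offline transfer cost between $p$ and $p_j$. For each relevant $s_i$, define the thresholds
$$\alpha_i=F^*-G(a_i),\qquad \beta_i=F^*-G(b_i)\le F^*.$$
They satisfy
$$\beta_k\le\alpha_i\quad\text{for all }s_k\in X_i\setminus\{s_1\}, \tag{3}$$
$$\beta_i-\alpha_i\ge d(X_i,s_i), \tag{4}$$
$$\alpha_i\ge F(a_i)+\nu(s_i)(t_j-\tau_i). \tag{5}$$
Inequality (3) holds because $b_k$ is no later than $a_i$. Inequality (4) holds because the offline transfers between $a_i$ and $b_i$ create a copy at $s_i$ from $X_i$. For (5), note that the offline strategy pays at least $\mu(s_i)$ per time unit for storage after $a_i$, in addition to $G(a_i)$.

**Step 2: The algorithm never deletes a relevant $s_i$ while the clock exceeds $\alpha_i$.** Let $\varphi^-$ be the clock after all requests that arrive strictly before time $\tau_i$. By the induction hypothesis and the monotonicity of $F$, we have $\varphi^-\le F(a_i)$. This also holds if there are no such requests. A deletion before time $\tau_i$ thus occurs at a clock value of at most $\alpha_i$.

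Now suppose that $s_i$ is deleted at a time in $[\tau_i,t_j]$, at clock value $\varphi$. Its storage account has received $\varphi-\varphi^-$ within this interval and is now empty. Hence $\varphi-\varphi^-\le\nu(s_i)(t_j-\tau_i)$, and (5) gives $\varphi\le\alpha_i$.

**Step 3: A relevant $s_i$ is an online holder whenever the clock exceeds $\beta_i$.** We use a second induction, on $i$. Suppose that $s_i$ has no copy at a moment with clock value $\varphi>\beta_i$. By (4), we can choose $\varphi'$ with
$$\alpha_i<\varphi'<\varphi-d(X_i,s_i).$$
Since $\alpha_i\ge0$ and the clock is continuous, it took the value $\varphi'$ at an earlier moment. Consider the part of the execution between these two moments.

By Step 2, $s_i$ has no copy anywhere in this part, so nothing is subtracted from $A_{s_i}$. By (3) and the induction on $i$, all servers of $X_i$ are online holders throughout it. When the clock reaches $\varphi'+d(X_i,s_i)$, we therefore have
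$$A_{s_i}\ge d(X_i,s_i)\ge d(X,s_i)$$
by (2). The algorithm cannot raise the clock further without fetching $s_i$. Yet the clock goes on to reach $\varphi$, a contradiction.

**Step 4: Conclusion.** When $r_j$ arrives, the clock is at most $F^*$. If $\varphi_j>F^*$, there is a moment at which the clock exceeds $F^*$ and is still being raised for $r_j$. By Step 3, the online holders at this moment include all offline holders at $p_j$. They include $s[r_j]$, so the loop would already have stopped. ∎

*Proof of Theorem 3.* Proposition 2 gives $\varphi_m\le\mathrm{OPT}-\mu(s_1)t_m$. By Proposition 1,
$$\mathrm{ALG}\le(2n-2)\,\mathrm{OPT}-(n-2)\mu(s_1)t_m\le(2n-2)\,\mathrm{OPT}.\qquad∎$$

Theorems 1 and 3 show that the optimal ratio for $n$ servers is exactly $2n-2$. In particular, every two-server system admits ratio 2. The two-server lower bound in [15] is thus entirely an effect of the initial placement. It disappears if the object starts at $s_1$ or if an additive constant is allowed.

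### 5.4 More General Operations and Requests

An *operation* is a triple $(Y,Z,c)$. It may be used when all servers in $Y$ are holders, and it creates copies at all servers in $Z$ for a price $c\ge0$. This covers multicast, as well as items that are decoded or recomputed from several others.

A *monotone request* is a nonempty family of sets of servers that is closed under taking supersets. It is served when the set of holders belongs to the family. Examples are a read from any nearby server and a read from a quorum.

**Theorem 4.** *Consider any finite list of operations with which every server can obtain a copy starting from the initial holder $s_1$. Define $d$ by these operations, and run the loop of Algorithm 1 until the request is served. The algorithm is strictly $(2n-2)$-competitive for monotone requests.*

*Proof.* Property (2) holds because additional holders never disable an operation. The loop terminates because $d(X,u)$ is finite when $s_1\in X$, and the set of all servers serves every request. Proposition 1 and Steps 1–3 apply with operations in place of transfers. In Step 4, the online holders form a superset of a set that serves $r_j$, so they serve $r_j$ too. ∎

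In this generality, we make no claim that $d$ can be computed efficiently.

## 6 Our Online Algorithm and Analysis for Sender Prices

With sender prices, one transfer to the cheapest sender makes every server cheap to reach. This allows a much smaller income for most servers.

**Theorem 5.** *Every system with positive sender prices and initial holder $s_1$ has a deterministic algorithm that is strictly $\big(Q+17\sqrt{Q+1}+24\big)$-competitive, where $Q=\min\{R(\rho,\gamma),2\sqrt n\}$.*

### 6.1 Proposed Online Algorithm

Write $\lambda(u)$ for the price of sender $u$. Rescale cost and time so that the least price and $\mu(s_1)$ both equal 1. Fix a server of price 1 and call it the *hub*.

Let $\varepsilon=(Q+1)^{-1/2}<1$, and call $\lfloor\varepsilon\lambda(u)\rfloor$ the *level* of $u$. Put $u_0=s_1$. For $k\ge1$, let $u_k$ be a cheapest sender among the servers of rate less than $2^k$. The levels $L_k$ of these servers satisfy $L_0\ge L_1\ge\cdots$ and are eventually 0. The servers $u_k$ play the role of the intermediate states in power-down algorithms [2].

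Each server $u$ has one account, which decreases at rate $\mu(u)$ while it is positive. The copy at $s_1$ is permanent. Between requests, any other copy is deleted when its account is empty. To *fund $u$ with $x$* is to add $x$ to its account, first sending it a copy from the hub if it has none. A server without a copy has therefore spent all its past funds.

A *miss* is a request at a server without a copy. Its *price* $c$ is the least price of a current holder, and its *level* is $L=\lfloor\varepsilon c\rfloor\le L_0$.

**Algorithm 2.** On a miss at server $v$:

1. If the hub has no copy, send it one from a cheapest holder.
2. Fund $v$ with $L+1$.
3. For each $k\ge1$ with $x_k:=\min\{L,L_{k-1}\}-L_k>0$, fund $u_k$ with $x_k$.
4. Apply one of the following rules, fixed in advance.
   - *Hub rule*, used if $Q=R(\rho,\gamma)$. Let $\theta=Q^2/(2\gamma)<1$. Fund the hub with $\theta c$.
   - *Broadcast rule*, used otherwise. Let $\theta=1$. Add $c$ to a running total. For each new positive multiple of $2n$ that the total reaches or passes, fund every server with 1.

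### 6.2 Preliminaries: Allocation of Online Cost

Let $M$ be the number of misses and $C$ the sum of their prices. The positive values $x_k$ of a miss are integers with sum $L$. Steps 1–3 thus cost at most $c+(L+2)+2L$, including the funds deposited. Step 4 costs at most $\theta C$ overall, and the permanent copy costs at most OPT. Hence
$$\mathrm{ALG}\le\mathrm{OPT}+2M+(1+\theta+3\varepsilon)C. \tag{6}$$

Fix an optimal strategy. Let $S$ be its storage cost, let $w_1,\dots,w_q$ be the prices of its transfers in order, and put $W=\sum_e w_e\ge q$. If $q=0$, there are no misses and we are done. Otherwise, $w_1=\lambda(s_1)$.

No miss occurs at $s_1$, so each miss is served offline by a copy that some transfer created. Call a miss *final* if it is the last miss served by that copy, and *repeated* otherwise. There are at most $q$ final misses.

**Proposition 3.** *The repeated misses have total price at most $S/\varepsilon$, and $M\le\mathrm{OPT}$.*

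*Proof.* The amount $L+1$ deposited at a repeated miss is spent before the next miss at the same server. The offline strategy stores a copy there throughout this interval, and so it pays at least $L+1\ge\max\{1,\varepsilon c\}$. These intervals are disjoint at each server. This proves the first claim and gives $M\le S+q\le\mathrm{OPT}$. ∎

*Epoch $e$* runs from offline transfer $e$ until just before the next transfer, or until the end. A miss belongs to the epoch in which it is served offline. Put $W_e=w_{e+1}$ for $e<q$ and $W_q=w_1$, so that $\sum_eW_e=W$. We split the price of a miss in epoch $e$ as
$$c=1+y+z,\qquad y=\min\{c,W_e\}-1,\qquad z=\max\{c-W_e,0\}.$$

### 6.3 Competitive Analysis

Step 3 of the algorithm controls the terms $z$, and Step 4 controls the terms $y$.

**Proposition 4.** *The sum of $z$ over all misses is at most $5\,\mathrm{OPT}/\varepsilon$.*

*Proof.* Let $P$ denote the least level of an offline holder at a given moment. For a miss, we evaluate $P$ when the miss is served offline.

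A miss with $z>0$ lies in an epoch $e<q$, because $c\le\lambda(s_1)=W_q$. The sender of offline transfer $e+1$ is already a holder, so $P\le\varepsilon W_e$. Every miss therefore satisfies
$$\varepsilon z\le1+\max\{L-P,0\}.$$
Call (miss, $x$) a *pair* if $x$ is an integer with $P<x\le L$. It suffices to show that there are at most $4S+\varepsilon W$ pairs, since then $\varepsilon\sum z\le M+4S+\varepsilon W\le5\,\mathrm{OPT}$.

Assign a pair to the unique *band* $k\ge1$ with $L_k<x\le L_{k-1}$. A *$k$-period* is a maximal stretch of the offline execution during which $P<L_{k-1}$. A miss with a band-$k$ pair lies in a $k$-period, and it has at most $x_k$ such pairs. It also finds $u_k$ without an online copy, because $L>L_k$.

Within one $k$-period, consider the misses that have band-$k$ pairs. For each of them except the last, the deposit $x_k$ is spent before the next one, at a rate less than $2^k$. The number of their band-$k$ pairs is therefore at most $2^k$ times the length of the period.

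During a $k$-period, some offline holder has rate at least $2^{k-1}$. This is trivial for $k=1$, and it follows from the choice of $u_{k-1}$ for $k\ge2$. When the total offline storage rate is $\sigma$, the sum of $2^k$ over the periods in progress is thus at most $4\sigma$. Over all bands and periods, the pairs counted so far number at most $4S$.

It remains to count the band-$k$ pairs (miss, $x$) of the last such miss in each $k$-period. Initially $P=L_0$, so just before the period we have $P\ge L_{k-1}\ge x$. Some transfer that opens the period or lies within it therefore lowers $P$ from at least $x$ to less than $x$. Charge the pair to this transfer.

The transfer and $x$ together determine the band, the period and the miss. Moreover, the sender has level at least $x$, so a transfer of price $w$ is charged only for values $1\le x\le\varepsilon w$. There are at most $\varepsilon W$ charges in total. ∎

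Under the hub rule, put $\alpha=1/\rho$ and $\kappa=\theta/\gamma$. Under the broadcast rule, put $\alpha=0$ and $\kappa=1/(2n)$. Let $D=\alpha+\sqrt{2\kappa}$. In both cases,
$$\kappa\le1\qquad\text{and}\qquad(1+\theta)/D=Q. \tag{7}$$
Indeed, under the hub rule, (1) gives $QD=Q/\rho+Q^2/\gamma=1+\theta$. Under the broadcast rule, $D=1/\sqrt n$.

**Proposition 5.** *The sum of $y$ over all final misses is at most $(1/D+1/2)\,\mathrm{OPT}$.*

*Proof.* Let epoch $e$ start at time $\tau_e$. A final miss of this epoch, at server $v$ and time $t$, uses an offline copy created no later than $\tau_e$. Distinct final misses use distinct copies. Since $\mathrm{OPT}=\sum_e(W_e-1)+q+S$, we have $\mathrm{OPT}\ge\sum_eO_e$, where
$$O_e=W_e-1+\sum_{\text{final misses }(v,t)\text{ in epoch }e}\big(1+\mu(v)(t-\tau_e)\big).$$

Fix an epoch and put $U=W_e-1$. List its final misses with positive $y$ in time order. Let their values be $y_1,y_2,\ldots\le U$, with sum $Y$. We claim that the $i$-th of them, at server $v$ and time $t$, satisfies
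$$1+\mu(v)(t-\tau_e)\ge\alpha y_i+\kappa\sum_{k<i}y_k. \tag{8}$$

Under the hub rule, $y_i>0$ implies that the hub has no copy when the miss arrives. It has spent the funds from all earlier misses of the epoch, so $\gamma(t-\tau_e)\ge\theta\sum_{k<i}y_k$. Together with $\mu(v)\ge1$ and $y_i\le\rho$, this gives (8).

Under the broadcast rule, the earlier misses of the epoch funded $v$ with at least $\frac1{2n}\sum_{k<i}y_k-1$. Since $v$ has no copy, it has spent this amount, which again gives (8).

If $Y>0$, then
$$\sum_i\sum_{k<i}y_k\ge\frac1U\sum_i\sum_{k<i}y_iy_k\ge\frac{Y^2-UY}{2U}.$$
Summing (8) and applying the inequality of arithmetic and geometric means, we obtain
$$O_e\ge U+\frac{\kappa Y^2}{2U}+\Big(\alpha-\frac\kappa2\Big)Y\ge\Big(D-\frac\kappa2\Big)Y.$$
The resulting bound also holds if $Y=0$. Finally, $\kappa/2\le D^2/4$ and $\kappa/2\le D/2$, so $1/(D-\kappa/2)\le1/D+1/2$. Summing over the epochs completes the proof. ∎

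*Proof of Theorem 5.* By Propositions 3–5,
$$C\le\frac S\varepsilon+q+\Big(\frac1D+\frac12+\frac5\varepsilon\Big)\mathrm{OPT}\le\Big(\frac1D+\frac7\varepsilon\Big)\mathrm{OPT}.$$
Substituting into (6), and using (7), $\theta\le1$ and $1/D\le Q$, we get
$$\mathrm{ALG}\le\Big(Q+3\varepsilon Q+\frac{14}\varepsilon+24\Big)\mathrm{OPT}\le\big(Q+17\sqrt{Q+1}+24\big)\,\mathrm{OPT}.\qquad∎$$

### 6.4 Tightness

Theorems 2 and 5, with the trivial lower bound of 1, give the following optimal deterministic ratios for positive sender prices. Parameters not listed in a row are unrestricted.

| Given parameters | Lower bound | Upper bound |
|---|---|---|
| $n,\gamma,\rho$ | $\Omega(\min\{\rho,\sqrt\gamma,\sqrt n\})$ | $O(\min\{\rho,\sqrt\gamma,\sqrt n\})$ |
| $\gamma,\rho$ and any $n\ge\gamma+1$ | $R(\rho,\gamma)-2$ | $R(\rho,\gamma)+O\big(\sqrt{R(\rho,\gamma)}\big)$ |
| $\gamma$ | $\sqrt{2\gamma}-2$ | $\sqrt{2\gamma}+O(\gamma^{1/4})$ |
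| $n$ | $\sqrt{2n-2}-2$ | $2\sqrt n+O(n^{1/4})$ |

## 7 Concluding Remarks

The optimal deterministic ratio of dynamic replication on $n$ servers is at most 3 when the receiver sets the transfer price, and $\Theta(\sqrt n)$ when the sender does. It is exactly $2n-2$ when both charge a fee, and it remains $2n-2$ for arbitrary prices and for the operations and requests of Section 5.4. For sender prices, we have found the leading constant in terms of $\gamma$ and $\rho$. In terms of $n$, our bounds leave it between $\sqrt2$ and 2.
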